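# No Deterministic Wolfe Line Search Accelerates the Self-Scaling Memoryless BFGS Method in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Andrei's scaled conjugate gradient iteration, that is, the scaled memoryless BFGS method without restarts. The scaling parameter may be any number above a fixed multiple of $s_k^Ty_k/y_k^Ty_k$, and the steplength may be any Wolfe step with fixed constants. Both are chosen deterministically, from the gradients at the iterates and the exact function values along the entire search rays. For every such method, every large condition number $\kappa$ and every $N$, we construct a smooth strongly convex function of $N+O(1)$ variables on which the relative error after $k\le N$ iterations is at least $\frac12(1-C/\kappa)^k$. Hence all these methods need $\Omega(\kappa\ln(1/\varepsilon))$ iterations in the worst case, as the steepest descent method does.

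**Key words:** *unconstrained optimization, conjugate gradient algorithm, memoryless BFGS update, scaling parameter, sufficient descent condition, lower complexity bound*

**Mathematics Subject Classification:** *65K05, 90C53, 90C25, 90C60*

## 1 Introduction

Nonlinear conjugate gradient (CG) methods store only a few vectors, which makes them attractive for large problems of the form

$$\min_{x\in\mathbb R^n}f(x). \tag{1.1}$$

Building on Shanno's memoryless BFGS method [16], Andrei [1, 2] proposed scaled CG algorithms based on the iteration

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\qquad d_0=-g_0,\quad d_{k+1}=-Q_{k+1}g_{k+1}, \tag{1.2}$$

where $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and

$$Q_{k+1}=\theta_{k+1}\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{1.3}$$

The two classical scaling parameters, which go back to [13, 14], are Andrei's choice $\theta_{k+1}=s_k^Ts_k/s_k^Ty_k$ and the smaller value $s_k^Ty_k/y_k^Ty_k$. The steplength satisfies the Wolfe conditions

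$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k, \tag{1.4}$$

with $0<\delta<\sigma<1$.

Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. From the eigenvalues of $Q_{k+1}$, Babaie-Kafaki [6] derived the sufficient descent condition $g_{k+1}^Td_{k+1}\le-\mu\|g_{k+1}\|^2/(L^2+L\mu)$ for Andrei's choice. This secures convergence, but it does not show any advantage over the steepest descent method. The latter needs $O(\kappa\ln(1/\varepsilon))$ iterations to reduce the error by the factor $\varepsilon$, whereas linear CG on quadratics and Nesterov's method [12] need $O(\sqrt\kappa\ln(1/\varepsilon))$. Can a good scaling parameter and a good line search close this gap? The best choice of the scaling has long been listed as an open question [3, 7].

The closest negative results known to us fix the line search or give up smoothness. With exact line searches, (1.2) is the Polak–Ribière–Polyak method for every scaling. Nemirovsky and Yudin [11] showed that classical nonlinear CG methods do not attain the accelerated bound (see also [10]). Das Gupta et al. [9] computed worst cases for a few exact steps and found no gain over steepest descent. These results leave open what a well chosen inexact step can do, and only such steps make the scaling relevant. Asl and Overton [4] proved a failure of the scaled memoryless BFGS method under arbitrary Wolfe steps, but on a nonsmooth function that is unbounded below.

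Here, we give a negative answer for all deterministic choices of the Wolfe steplength and of a scaling parameter with

$$\theta_{k+1}\ge c\,\frac{s_k^Ty_k}{y_k^Ty_k}, \tag{1.5}$$

where $c>0$ is fixed. This covers both classical parameters and every value between or above them. The line search may know $f$ exactly on the whole search ray, while full gradients are available only at the iterates. For large $\kappa$ and in sufficiently high dimension, every such method needs $\Omega(\kappa\ln(1/\varepsilon))$ iterations (Theorem 4.2).

The proof uses a resisting oracle in the sense of [11]. As in Powell's examples [15] and in performance estimation [17], the iterates are constructed before the function.

## 2 On the Search Directions of the Scaled Conjugate Gradient Algorithms

**Definition 2.1.** $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions on $\mathbb R^n$ with an $L$-Lipschitz gradient. The minimizer is denoted by $x^*$ and the minimum by $f^*$.

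**Assumption 2.2.** Let $\varphi_i(\alpha)=f(x_i+\alpha d_i)$ for $\alpha\ge0$. The steplength $\alpha_k$ is a deterministic function of $(x_i,g_i,\varphi_i)_{i\le k}$ and satisfies (1.4). The parameter $\theta_{k+1}$ is a deterministic function of the same data and of $g_{k+1}$, and satisfies (1.5). Both may depend on $n,\mu,L$ and the planned number of iterations. The constants $\delta,\sigma,c$ are fixed.

Condition (1.5) is an eigenvalue form of the sufficient descent condition. Indeed, $\theta_{k+1}$ is an eigenvalue of $Q_{k+1}$ when $n\ge3$, and

$$Q_{k+1}^{-1}=\frac1{\theta_{k+1}}\Big(I-\frac{s_ks_k^T}{s_k^Ts_k}\Big)+\frac{y_ky_k^T}{s_k^Ty_k},$$

as in [6]. So, up to the value of $c$, (1.5) is equivalent to $\lambda_{\min}(Q_{k+1})\ge c\,s_k^Ty_k/y_k^Ty_k$. On $\mathcal F_{\mu,L}$ it gives sufficient descent with the constant $c/((1+c)L)$.

Throughout, $D_k=-g_k^Td_k$. The length of $d_k$ is immaterial, so we replace it by a positive multiple when convenient.

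**Lemma 2.3.** *Suppose that $D_k>0$ and $g_{k+1}=\sigma_kg_k+(1-\sigma_k)a_k$, where $0<\sigma_k<1$ and $a_k^Td_k=0$. Under (1.5), $d_{k+1}$ is a positive multiple of $\beta_kd_k-a_k$, where*

$$\beta_kD_k=(a_k-g_k)^Ta_k+\vartheta_k\sigma_k\|a_k-g_k\|^2,\qquad 0<\vartheta_k\le1/c. \tag{2.1}$$

*Moreover, $y_k^Td_{k+1}>0$.*

*Proof.* Let $\tau=-g_{k+1}^Ts_k/s_k^Ty_k=\sigma_k/(1-\sigma_k)$. Then $g_{k+1}+\tau y_k=a_k$, so

$$-Q_{k+1}g_{k+1}=\theta_{k+1}\Big(\frac{y_k^Ta_k}{s_k^Ty_k}s_k-a_k\Big)+\tau s_k .$$

This gives (2.1) with $\vartheta_k=s_k^Ty_k/(\theta_{k+1}y_k^Ty_k)$. Finally, $-y_k^TQ_{k+1}g_{k+1}=-s_k^Tg_{k+1}>0$. □

We also need the following extension theorem.

**Lemma 2.4** ([5]). *Let $S\subset\mathbb R^n$ be arbitrary, and let $F:S\to\mathbb R$ and $g:S\to\mathbb R^n$ satisfy*

$$B(z',z):=F(z')-F(z)-g(z)^T(z'-z)\ge\frac{\|g(z')-g(z)\|^2}{2M}\qquad(z,z'\in S).$$

*Then some convex function on $\mathbb R^n$ with an $M$-Lipschitz gradient has values $F$ and gradients $g$ on $S$.*

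## 3 Construction of a Slow Run

We supply values $F$ and gradients $g$ to the method as it asks for them. If the method is defined only on data coming from $\mathcal F_{\mu,L}$, we extend it arbitrarily, subject to (1.4) and (1.5). Section 4 shows that this extension is never used.

Progress will be measured by one coordinate $t=\hat e^Tx<0$, where $\hat e$ is a unit vector. The run consists of cycles. In each cycle a number of short steps force $D_k$ to become very small. One long step then leaves the gradient almost unchanged, and (1.5) forces the next direction to be close to $-g$. In this way the method loses the momentum it has gathered in $t$.

**Constants.** Put $K=1+1/\delta$. The letter $C$ denotes positive constants that depend only on $\delta,\sigma,c$. We choose positive parameters

$$\rho,\quad\nu,\quad\zeta,\quad\beta,\quad\gamma$$

in this order, each sufficiently small in terms of $\delta,\sigma,c$ and its predecessors. Then we choose a large $\Gamma$, and finally any sufficiently small $\bar\mu>0$.

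The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$ with the earlier parameters fixed. Constants $C_*$ may also depend on $\gamma$, and on $\Gamma$ once it has been fixed, but not on $\bar\mu$. Thus a quantity bounded by $C_*\bar\mu$ may be treated as $O(\gamma^4)$. All estimates are uniform in the method and in the cycle. We write

$$\iota=\gamma^2\ln(1/\gamma),\qquad \omega_k=\hat e^Td_k,\qquad h=F-\bar\mu t^2/2,\qquad \tilde g=g-(\hat e^Tg)\hat e .$$

**Start of a cycle.** The steps of a cycle are numbered $0,\dots,P$, and $x_{P+1}$ is the first point of the next cycle. The *scale* of the cycle is $m=-\bar\mu\,t(x_0)/\gamma$. We describe the cycle in units in which $m=1$: points, gradients and directions are divided by $m$, and values by $m^2$. At the start we require $g_0=w+v$, where

$$\begin{gathered}
\hat e^Tw=-\gamma,\quad \|\tilde w\|\le\gamma^2/\beta,\quad \hat e^Tv=0,\quad \tfrac{1-\sigma}2\le\|v\|\le2,\\
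\|d_0+g_0\|\le\tfrac{1-\sigma}4,\quad \gamma/2\le\omega_0\le2\gamma,\quad c_1\le h(x_0)-2\rho^2\le c_2 .
\end{gathered}\tag{3.1}$$

Here $c_1=(\sigma-1-\ln\sigma)/2>0$ and $c_2=3K\exp(K)$. In the first cycle we take $x_0=-(\gamma/\bar\mu)\hat e$, $w=-\gamma\hat e$, a unit vector $v\perp\hat e$, and $h(x_0)=2\rho^2+c_1$. Each cycle uses new orthonormal vectors $e_0,\dots,e_P$, orthogonal to everything introduced before.

**Values.** Given $E_k>0$, let $\ell_k=E_k/D_k$. On *ray $k$* we announce

$$F(x_k+r\ell_kd_k)=F_k(r):=F(x_k)-E_k(1-\exp(-r))+\Gamma(r-K)_+^2,\qquad r\ge0. \tag{3.2}$$

The method selects some $r=r_k$. By (1.4),

$$\ln(1/\sigma)\le r_k<K-1,\qquad\text{so}\qquad \sigma_k:=\exp(-r_k)\in[\exp(-K),\sigma].$$

The part $0\le r\le r_k$ is *segment $k$*, and the union of all segments is the *path*. On segment $k$ we prescribe

$$g=\exp(-r)\,g_k+(1-\exp(-r))\,a_k, \tag{3.3}$$

where $a_k\perp d_k$ is specified below. This agrees with the slope of (3.2), and Lemma 2.3 applies.

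**Short steps.** Let $P$ be the first index with $D_P\le(1+\rho)\gamma\omega_P$. Put $E_0=h(x_0)-2\rho^2$ and $E_k=(1+\nu)\sigma_{k-1}E_{k-1}$ for $0<k<P$. For $0\le k<P$, put

$$a_k=w+\xi_kv+\zeta e_{k-1}-e_k,\qquad d_{k+1}=d_k-b_ka_k,\qquad b_k=1/\beta_k,$$

with $e_{-1}=0$ and $b_{-1}=0$. The condition $a_k^Td_k=0$ determines

$$\xi_k=\frac{\zeta b_{k-1}+w^Td_k}{-v^Td_k}. \tag{3.4}$$

Let $\Pi$ be the orthogonal projection onto the span of $e_0,\dots,e_P$. For $k\le P$ we have $g_k=w+\chi_kv+\Pi g_k$, where $\chi_0=1$ and $\chi_{k+1}=\sigma_k\chi_k+(1-\sigma_k)\xi_k$.

**The long step.** Put $E_P=1$. After $r_P$ has been selected, let $\gamma'=-\bar\mu\,t(x_{P+1})$ and $g_{P+1}=w'+v'$, where

$$v'=\Pi g_P-\beta D_P(e_{P-1}+e_P)+\xi'e_0,\qquad w'=-\gamma'\hat e+\xi''e_0. \tag{3.5}$$

The numbers $\xi',\xi''$ are determined by $v'^Td_P=0$ and $w'^Td_P=-\sigma_PD_P$. Then $a_P=g_P+y_P/(1-\sigma_P)$ is orthogonal to $d_P$, and we set $d_{P+1}=\beta_Pd_P-a_P$.

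**Lemma 3.1.** *The short steps are well defined, and $\ln(1/\gamma)/C\le P=O(\ln(1/\gamma))$. There is $q=1-\zeta/C$ such that, for $0\le i\le k\le P$ (with $k<P$ where $a_k$ or $b_k$ occurs),*

$$\frac{D_k}C\le b_k\le2D_k,\quad \sigma_i\cdots\sigma_{k-1}D_i\le D_k\le2q^{k-i}D_i,\quad \|d_k\|\le\frac C\zeta,\quad \frac\gamma2\le\omega_k\le\frac{C\gamma}\zeta, \tag{3.6}$$

$$-g_i^Td_k\ge\max\{D_k,(1-3\zeta)D_i\},\qquad |a_k^Td_i|\le C\zeta D_i, \tag{3.7}$$

$$\chi_i=O(PD_i),\qquad g_i^Te_0=O(D_i),\qquad g_P^Td_i=O(\iota). \tag{3.8}$$

*Furthermore, $\Lambda:=\gamma\omega_P/D_P$ lies in $[1/(1+\rho),\,2\exp(K)]$, and*

$$\iota\sum_{k<P}\frac{\sqrt{E_k}}{D_k}=o(1),\qquad \iota\sum_{k<P}\ell_k=o(1). \tag{3.9}$$

*Proof.* By (3.1), both $D_0$ and $-v^Td_0$ lie in $[1/C,C]$. We prove (3.6) by induction, together with

$$-O(\gamma^2)\le\xi_k\le C\zeta. \tag{3.10}$$

Suppose that the steps before $k$ satisfy these bounds. Then $\sum_{j<k}b_j\le C/\zeta$, which gives the bounds on $\|d_k\|$ and on $\omega_k=\omega_0+\gamma\sum_{j<k}b_j$. Hence $w^Td_k=O(\gamma^2)$, and

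$$-v^Td_k=-v^Td_0+\sum_{j<k}b_j(v^Tw+\xi_j\|v\|^2)\ge-\tfrac12v^Td_0 .$$

Now (3.4) gives (3.10). Also $-O(\gamma^2)\le\chi_i\le\sigma^i+C\zeta$ for $i\le k$, while $1\le\|a_k\|\le2$ and $\|g_k\|\le3$. For $i\le k$,

$$g_i^Ta_k=\chi_i\xi_k\|v\|^2+O(\gamma^2)-\begin{cases}\zeta(1-\sigma_{k-1}),&i=k\ge1,\\0,&\text{otherwise.}\end{cases} \tag{3.11}$$

In particular,

$$-\zeta-O(\gamma^2)\le g_k^Ta_k\le C\zeta\sigma^k-\zeta(1-\sigma)/2 .$$

So (2.1) yields $D_k/C\le b_k\le2D_k$. Since $g_{k+1}^Ta_k>0$, we have $D_{k+1}=\sigma_kD_k+b_kg_{k+1}^Ta_k\ge\sigma_kD_k$. Since $y_k^Td_{k+1}>0$,

$$D_{k+1}\le D_k+b_kg_k^Ta_k\le q(1+C\zeta\sigma^k)D_k. \tag{3.12}$$

The product of all the factors $1+C\zeta\sigma^k$ is at most $2$. This completes the induction.

The bounds on $P$ follow from (3.6) and the definition of $P$. So do those on $\Lambda$, because $D_P\ge\exp(-K)\gamma\omega_{P-1}$ and $\omega_P=(1+o(1))\omega_{P-1}$. In particular, $D_P=O(\gamma^2)$ and $\gamma^2=O(D_k)$ for $k\le P$.

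For $i<k$ we have $\chi_k\le\max\{\chi_i,C\zeta\}$, so (3.11) gives

$$g_i^Ta_k-g_k^Ta_k\ge\zeta(1-\sigma)-C\zeta^2-O(\gamma^2)>0 .$$

Together with the first inequality of (3.12), this proves $-g_i^Td_k\ge D_k$ by induction on $k$. Next,

$$-g_i^Td_k=D_i+\sum_{j=i}^{k-1}b_jg_i^Ta_j,\qquad a_k^Td_i=\sum_{j=i}^{k-1}b_ja_k^Ta_j,\qquad \sum_{j\ge i}b_j\le\frac{CD_i}\zeta .$$

In the first sum, $g_i^Ta_j\ge-O(\gamma^2)$ for $j>i$. In the second, $|a_k^Ta_j|\le C\zeta^2$ for $j<k-1$ and $|a_k^Ta_{k-1}|\le2\zeta$. This proves (3.7).

By (3.4), $\xi_k=O(D_k)$. Hence $a_k^Td_i=(w+\xi_kv)^Td_i=O(D_k)$ for $i<k$. For $i\le j\le P$, the vector $g_j$ is a convex combination of $g_i,a_i,\dots,a_{j-1}$. By (3.6), the weight of $g_i$ is at most $D_j/D_i$ and that of $a_k$ is at most $CD_j/D_k$. These facts give (3.8), since only $a_0$ and $a_1$ involve $e_0$.

Finally, $E_k\le c_2((1+\sigma)/2)^k$ and $1/D_k\le2q^{P-k}/D_P$ for $k<P$. So both expressions in (3.9) are $O(P^2\bar q^{\,P})$ for some $\bar q<1$ independent of $\gamma$. □

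**Lemma 3.2.** *We have $\|y_P\|=O(\iota)$, $\beta/C\le\beta_P\le C\beta$ and $|h(x_P)-2\rho^2|\le\rho^2/4$. On every ray of the cycle, $h\ge\rho^2$ for $r\le K$. The next cycle satisfies (3.1), and its scale lies in $[1-C_*\bar\mu,1]$.*

*Proof.* During the cycle $t$ increases by at most $C_*$. So $0\le\gamma-\gamma'\le C_*\bar\mu$, which bounds the next scale $\gamma'/\gamma$.

We have $e_0^Td_P=b_0-\zeta b_1\ge1/C$, so $\xi'$ and $\xi''$ exist. Put $\bar g=\tilde w+\chi_Pv$. By (3.8), $\|\bar g\|=O(\iota)$. Hence $(\Pi g_P)^Td_P=O(\iota)$, $\xi'=O(\iota)$ and $|\xi''|\le C\gamma^2/\zeta$. Thus

$$y_P=(\gamma-\gamma')\hat e-\bar g-\beta D_P(e_{P-1}+e_P)+(\xi'+\xi'')e_0 \tag{3.13}$$

has norm $O(\iota)$, and $y_P^Tg_P=\beta(1-\sigma_{P-1})D_P+O(\iota^2)$. By (2.1),

$$\beta_P=\beta\,\frac{1-\sigma_{P-1}}{1-\sigma_P}+o(1).$$

With $\tau=\sigma_P/(1-\sigma_P)$ we have

$$d_{P+1}=\beta_Pd_P-g_{P+1}-\tau y_P. \tag{3.14}$$

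Also $1-\sigma\le\|\Pi g_P\|\le1+\zeta$. Since $\beta$ is small compared with $\zeta$, all conditions of (3.1) except the last follow from (3.5), (3.6) and (3.14).

On the rays $k<P$ with $r\le K$, the term $\bar\mu t^2/2$ varies by $o(1)$, by (3.9). For $0<k<P$, the number $F(x_k)-E_k$ is smaller than its predecessor by $\nu\sigma_{k-1}E_{k-1}$. So on these rays

$$\big|h-2\rho^2-E_k\exp(-r)\big|\le C\nu+o(1).$$

As $E_{P-1}=o(1)$, this proves the assertions on these rays and at $x_P$.

On ray $P$, for $r\le K$,

$$h=h(x_P)+\Lambda r-1+\exp(-r)+o(1).$$

Since $\Lambda\ge1/(1+\rho)$, the expression $\Lambda r-1+\exp(-r)$ is always at least $-\rho^2/2$. At $r=r_P$ it lies between $2c_1-\rho K$ and $2K\exp(K)$. The remaining assertions follow. □

**Lemma 3.3.** *(a) If $z$ is a path point of a cycle and $d$ is a direction of a later cycle, then $\tilde g(z)^Td\le0$.*

*(b) For every ray $k$ there is $n_k\perp\hat e$ with $\|n_k\|\le C_*$ and $\ell_kn_k^Td_k=1$, such that $n_k^Td=0$ for all earlier directions $d$ and $n_k^Td\le0$ for all later ones.*

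*Proof.* Let $X$ be the span of all the unit vectors other than $\hat e$ introduced up to $e_P$. We claim that the projection onto $X$ of any direction of a later cycle is a positive multiple of a vector

$$p=\beta_P\tilde d_P-\lambda v'+\tau\big(\bar g+\beta D_P(e_{P-1}+e_P)\big)+O(\iota)e_0,\qquad \tfrac12\le\lambda=O(1). \tag{3.15}$$

For $d_{P+1}$ this holds with $\lambda=1$, by (3.13) and (3.14). The short steps of the next cycle add $O(\gamma^2)e_0$ in total. By (3.10), they change $\lambda$ by an amount between $-O(\gamma^2)$ and $O(1)$. Its long step multiplies the projection by a factor at least $\beta/C$ and adds $O(\iota)e_0+O(\iota)v'$. All subsequent vectors $a_k$ are orthogonal to $X$. This proves the claim.

(a) By (3.3), it suffices to treat $z=x_i$ with $i\le P+1$. For $i\ge P$ we have $\tilde g_i^Tp=-\lambda\|v'\|^2+O(\iota)<0$.

Let $i<P$. Then $\gamma\omega_i<D_i/(1+\rho)$ and $\gamma(\omega_P-\omega_i)=O(\gamma^2D_i)$. So (3.7) gives

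$$\tilde g_i^Td_P=g_i^Td_P+\gamma\omega_P\le-\rho D_i/3. \tag{3.16}$$

All coordinates of $\Pi g_i$ and $\Pi g_P$ are nonpositive, because $\zeta<(1-\sigma)\exp(-K)$. Hence $g_i^T\Pi g_P\ge0$. Moreover, $g_i$ is orthogonal to $e_{P-1}$ and $e_P$. By (3.8), the terms of (3.15) and (3.5) involving $\bar g$ and $O(\iota)e_0$ contribute $o(D_i)$. Therefore $\tilde g_i^Tp\le-\beta_P\rho D_i/3+o(D_i)<0$.

(b) Let $e^-$ be the unit vector introduced just before $e_k$; for the very first ray, let $e^-=-v$. Earlier directions are orthogonal to $e^-$ and $e_k$, whereas $d_k^Te^-\ge1/C_*$ and $d_k^Te_k=0$.

For $k<j\le P$, the number $d_j^Te_k$ equals $b_k$ or $b_k-\zeta b_{k+1}$, so it is at least $b_k/2$. From (3.15) we obtain $p^Te_k\ge\beta_Pb_k/4$ for $k<P$, and $p^Te_P\ge\beta D_P/2$. The vectors $d_j$ and $p$ are bounded. So a positive multiple of $e^--C_*e_k$ has the required properties if $C_*$ is large enough. □

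On the unused part $r>r_k$ of ray $k$ we now prescribe

$$g=g_{k+1}+\big(F_k'(r)-F_k'(r_k)\big)n_k. \tag{3.17}$$

This also agrees with the slope of (3.2). The method never sees these vectors, so they may depend on $r_k$.

## 4 On the Worst-Case Complexity of the Scaled Conjugate Gradient Algorithms

The rays form a tree. Let $\Delta(z,z')$ be the distance in this tree, measured in the parameters $r$, and let $\Delta_1=\min\{\Delta,1\}$. With $B$ as in Lemma 2.4,

$$B(z',z)=B(z',x)+B(x,z)+(g(x)-g(z))^T(z'-x). \tag{4.1}$$

For a path point $z$, put $H_z(x)=h(z)+\tilde g(z)^T(x-z)$. If $t,t'$ are the $\hat e$-coordinates of $z,z'$, then

$$B(z',z)=h(z')-H_z(z')+\tfrac12\bar\mu(t'-t)^2+\big(\bar\mu t-\hat e^Tg(z)\big)(t'-t). \tag{4.2}$$

Here $|\bar\mu t-\hat e^Tg(z)|\le C_*\bar\mu m$, where $m$ is the scale of the cycle of $z$. So within two adjacent cycles, and for ray parameters at most $K$, the quantities $B(z',z)$ and $h(z')-H_z(z')$ differ by $o(1)m^2$.

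**Lemma 4.1.** *Let $z$ be a path point in a cycle of scale $m$, and let $z'$ be a point with parameter $r'$ on any ray.*

*(a) If the cycles of $z$ and $z'$ are equal or adjacent and $r'\le K$, then $B(z',z)\ge m^2\Delta_1(z,z')^2/C_*$.*

*(b) If the cycles are neither equal nor adjacent, then $H_z(z')\le-m^2/C_*$. The same holds if $z'$ is the starting point of the long step of the next cycle.*

*The constants do not depend on $\Gamma$.*

*Proof.* We work in units with $m=1$. If both points lie on one ray, (a) follows from $F_k''\ge E_k\exp(-K)$. In Cases 1–3, $z$ lies on segment $k$ and $z'$ on ray $i\ne k$ of the same cycle.

*Case 1: $k<i$.* We have $B(z',z)=\int_z^{z'}(g-g(z))^Tdx$ along the tree. The vector $g(z)$ is a convex combination of $g_k$ and $g_{k+1}$. So, by (3.7), the integrand on ray $j>k$ is at least $E_j(1-\exp(-r))\,dr$. Each traversed piece of parameter length $l$, including the one on ray $k$, therefore contributes at least $E_jl^2/C$. This proves (a).

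*Case 2: $i<k<P$.* Let $R_j=\Delta(x_j,z)$ for $j\le k$, and let $R_{k+1}=0$. By (3.3), (3.7) and $a_j^Td_j=0$,

$$\big|\ell_jg(z)^Td_j+E_j\exp(-R_j)\big|\le C\zeta E_j\big(1-\exp(-R_{j+1})\big). \tag{4.3}$$

On the part of segment $j$ that precedes $z$,

$$\exp(-r)-\exp(-R_j)\ge\exp(-K)\big(1-\exp(-R_{j+1})\big).$$

So there $\ell_j(g(z)-g)^Td_j\ge(1-C\zeta)E_j(\exp(-r)-\exp(-R_j))$.

Put $R=R_{i+1}$ and

$$\psi(a,R)=\exp(-a)-\exp(-R)+(a-R)\exp(-R).$$

For $j>i$ we have $E_j\ge(1+\nu)\sigma_iE_i\exp(R_j-R)$. Integration gives

$$B(x_{i+1},z)=\int_{x_{i+1}}^z(g(z)-g)^Tdx\ge(1+\nu/2)\,\sigma_iE_i\,\psi(0,R).$$

Let $a=r'-r_i$, so that $|a|\le K$. By (3.2) and (4.3) with $j=i$,

$$B(z',z)\ge\sigma_iE_i\big[\psi(a,R)+\tfrac\nu2\psi(0,R)\big]-C\zeta E_i|a|\min\{R,1\}.$$

The bracket is at least $\nu(a^2+\min\{R,1\}^2)/C$. For $R\le1$ this follows from the strong convexity of $\exp(-\cdot)$ on $[-K,K]$. For $R>1$ it follows from $\psi(a,R)\ge0$ and $\psi(0,R)\ge\psi(0,1)>0$. Since $\zeta$ is small compared with $\nu$,

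$$B(z',z)\ge\nu E_i\Delta_1(z,z')^2/C. \tag{4.4}$$

*Case 3: $i<k=P$.* Let $r$ be the parameter of $z$, and apply (4.1) with $x=x_P$. The term $B(z',x_P)$ satisfies (4.4), and $B(x_P,z)\ge r^2/C$. Since $\|g(z)-g_P\|=O(\iota r)$ and $E_j\le E_i$ for $i\le j<P$, the last term is bounded in absolute value by

$$O(\iota r)\,\Delta_1(x_P,z')\sum_{i\le j<P}\ell_j=o(1)\,r\sqrt{E_i}\,\Delta_1(x_P,z'),$$

by (3.9). Hence

$$B(z',z)\ge\tfrac12\big[B(z',x_P)+B(x_P,z)\big], \tag{4.5}$$

which proves (a).

In the remaining cases we consider two consecutive cycles. The iterates, gradients and last index of the second are denoted by $x_j'$, $g_j'$ and $P'$. Thus $x_0'=x_{P+1}$.

*Case 4: $z$ is in the first cycle and $z'$ is in a later cycle.*

Suppose first that $z$ lies on a segment $k\le P-2$. By Case 1, $H_z(x_P)\le h(x_P)+o(1)$. By (3.16) and (3.6), $H_z$ decreases by at least $\rho r_P/6$ along segment $P$. Therefore $H_z(x_{P+1})\le-\rho/C$. By Lemma 3.3(a), this bound holds on all later rays. As $h\ge0$ for $r'\le K$, both assertions follow.

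Next, let $z$ lie on segment $P$. Then $g_0'-g(z)=\lambda y_P$ with $0\le\lambda\le1$. Apply (4.1) with $x=x_0'$.

- On the first ray of the second cycle, the last term is nonnegative by Lemma 2.3. This gives (a).
- On the rays $1,\dots,P'-1$, the last term is $o(1)$ by (3.9), and $B(z',x_0')\ge1/C$ by Case 1. So $B(z',z)\ge1/C$.
- In particular, $H_z(x_{P'}')\le-1/C$. By Lemma 3.3(a), this bound persists on ray $P'$ and on all later rays.

For $z=x_P$ we get $B(z',z)\ge1/C$ on the first ray as well, since $B(x_{P+1},x_P)\ge1/C$.

Finally, let $z$ lie on segment $P-1$. Then $H_z$ differs by a constant from a convex combination of $H_{x_{P-1}}$ and $H_{x_P}$. Evaluation at $z$ shows that this constant is $O(E_{P-1})+o(1)=o(1)$. Both end points satisfy the assertions with a margin of at least $\rho/C$, so $z$ satisfies them too.

*Case 5: $z$ is in the second cycle and $z'$ is in an earlier cycle.*

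Suppose first that $z$ lies on a short segment. Up to a vector orthogonal to all directions of the earlier cycles, $g(z)=w'+\chi v'$ with $|\chi|\le2$. Hence (4.1) gives

$$B(z',z)=B(z',x_{P+1})+B(x_0',z)+(1-\chi)\,v'^T(z'-x_{P+1}). \tag{4.6}$$

On ray $P$ the last term vanishes, which gives (a). For $i<P$ we have

$$v'^Td_i=(g_P+y_P-w')^Td_i=O(\iota).$$

So on these rays the last term is $o(1)$, and (4.5) gives $B(z',z)\ge1/C$. In particular, $H_z(x_P)\le-1/C$. Also $\tilde g(z)^Td_i=O(\iota)$ for $i<P$, whence $H_z(x_0)=H_z(x_P)+o(1)$. On all still earlier cycles, $H_z$ has the constant value $H_z(x_0)\le-1/C$. This proves (b).

Now write $x=x_{P'}'$. By (3.8), (3.9), (3.1) and Lemma 3.2,

$$B(x_0',x)=h(x_0')-h(x)+o(1)\ge1/C.$$

Together with (4.6), this shows that $h(z')-H_x(z')\ge1/C$ on all rays of the first cycle, for $r'\le K$.

Let $z$ lie on segment $P'$, so that $g(z)=(1-\lambda)g_{P'}'+\lambda g_{P'+1}'$ with $0\le\lambda\le1$. The vector $\tilde g_{P'+1}'$ is orthogonal to all directions of the earlier cycles. Its product with each short direction of the second cycle is $O(\iota)$. Its product with $z'-x$ is therefore $o(1)$, and

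$$H_z(z')=(1-\lambda)H_x(z')+\lambda h(x)-B(x,z)+o(1).$$

Here $B(x,z)\ge\lambda^2/C$, $h(x)\le3\rho^2$ and $1-\lambda+\lambda^2\ge3/4$. Thus $h(z')-H_z(z')\ge1/C$ in the first cycle for $r'\le K$, and $H_z(z')\le-1/C$ in the earlier cycles. □

We can now prove the main result.

**Theorem 4.2.** *For all $0<\delta<\sigma<1$ and $c>0$ there is a constant $C_0\ge1$ with the following property. Let $\kappa=L/\mu\ge2C_0$, $N\ge1$ and $n\ge N+C_0$. For every method (1.2)–(1.3) satisfying Assumption 2.2, there are $f\in\mathcal F_{\mu,L}$ and $x_0\in\mathbb R^n$ such that*

$$f(x_k)-f^*\ge\frac12\Big(1-\frac{C_0}\kappa\Big)^k\big(f(x_0)-f^*\big),\qquad k=0,\dots,N. \tag{4.7}$$

*Proof.* Run complete cycles until at least $N$ steps have been made, and keep the data on their rays. Run one further cycle, whose data are not kept. Let $x^*$ be the starting point of its long step with the $\hat e$-coordinate replaced by $0$. Put $F(x^*)=0$ and $g(x^*)=0$. The construction uses at most $N+C_*$ dimensions.

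We claim that all pairs of data points satisfy

$$B(z',z)\ge\frac{\|g(z')-g(z)\|^2+\bar\mu\|z'-z\|^2}{C_*}. \tag{4.8}$$

For two points of one ray this is immediate. In the units of its cycle, $F_k''\ge1/C_*$ almost everywhere, and both $g$ and the point itself are $C_*$-Lipschitz in $r$.

Let $z$ be a path point and $z'$ a ray point, in cycles of scales $m$ and $m'$. Put

$$G=(m^2+m'^2)\Delta_1(z,z')^2+m'^2(r'-K)_+^2 .$$

The point with parameter $K$ on any ray has tree distance at least $1$ from the path. Consider $B(\cdot,z)$ if the cycles are equal or adjacent, and $h$ otherwise. At parameter $K$ this quantity is at least $m'^2/C_*$, by Lemmas 4.1 and 3.2. Beyond $K$ it changes by at least

$$m'^2\big[(\Gamma-1)(r'-K)^2-C_*(r'-K)\big],$$

where these constants are independent of $\Gamma$. We fix $\Gamma$ so large that the linear term is absorbed. Then Lemmas 3.2 and 4.1, together with (4.2), give for small $\bar\mu$

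$$B(z',z)\ge G/C_*+\bar\mu(t'-t)^2/4 .$$

For equal or adjacent cycles we have used $(t'-t)^2\le C_*G$ here.

By (3.3) and (3.17), $\|g(z')-g(z)\|^2\le C_*G$. Since $\|d_k\|\le C_*\omega_k$ for all directions, $\|z'-z\|^2\le C_*(G+(t'-t)^2)$. This proves (4.8) for these pairs.

The pairs involving $x^*$ are treated in the same way. For a path point $z$, Lemma 4.1(b) and (4.2) give

$$B(x^*,z)\ge m^2/C_*+\bar\mu t^2/4,$$

while $\|g(z)\|\le C_*m$ and $\|z-x^*\|\le C_*|t|$. For a ray point $z'$,

$$B(z',x^*)=h(z')+\bar\mu t'^2/2\ge m'^2\big(1+(r'-K)_+^2\big)/C_*+\bar\mu t'^2/2 .$$

Both bounds imply (4.8).

It remains to consider $z$ on the unused part of ray $k$ and $z'$ not on that ray. Lemma 3.3(b) gives $n_k^T(z'-x_{k+1})\le0$, also for $z'=x^*$. By (3.17) and (4.1),

$$B(z',z)\ge B(z',x_{k+1})+B(x_{k+1},z).$$

Both terms on the right have been estimated, so (4.8) follows from the triangle inequality.

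Let $M\ge1$ be the final constant in (4.8). It depends neither on the method nor on $\bar\mu$. Multiplying the objective by a positive number turns a method satisfying Assumption 2.2 into another such method. So we may assume $L=2M$. Choose $\bar\mu=M\mu=2M^2/\kappa$, which is small enough if $C_0$ is large.

By (4.8), the data $F-\mu\|x\|^2/2$ and $g-\mu x$ satisfy the hypothesis of Lemma 2.4. Adding $\mu\|x\|^2/2$ to their extension, we obtain $f\in\mathcal F_{\mu,L}$ with values $F$ and gradients $g$ at all data points. In particular, $f^*=0$. The method is deterministic, so on $f$ it produces the constructed iterates.

Number the iterates consecutively and put $t_k=\hat e^Tx_k$. Each step increases $t$ by at most $C_*m$, so $|t_{k+1}|\ge(1-C_*\bar\mu)|t_k|$. Finally,

$$f(x_k)\ge\bar\mu t_k^2/2,\qquad f(x_0)=\frac{\gamma^2}{2\bar\mu}+2\rho^2+c_1\le\bar\mu t_0^2 .$$

This proves (4.7). □

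Thus $\Omega(\kappa\ln(1/\varepsilon))$ iterations are needed to reach the relative error $\varepsilon\le1/4$. The $O(1/N^2)$ rate for smooth convex functions is excluded as well.

**Corollary 4.3.** *Let $L>0$, $N\ge1$ and $n\ge N+C_0$. For every method satisfying Assumption 2.2, there are a convex $f$ with an $L$-Lipschitz gradient and a point $x_0\ne x^*$ such that*

$$f(x_N)-f^*\ge\frac{LR^2}{16C_0N},\qquad R=\max\{\|x-x^*\|:f(x)\le f(x_0)\}.$$

*Proof.* Take $\kappa=2C_0N$ in Theorem 4.2 and use $f(x_0)-f^*\ge\mu R^2/2$. □

For completeness, and with no claim of novelty, we verify that the order in Theorem 4.2 cannot be raised. Let $\theta_{k+1}=s_k^Ty_k/y_k^Ty_k$, and let $p_k$ be the cosine of the angle between $d_k$ and $-g_k$. The trace computation of [6] shows that the extreme eigenvalues of $Q_{k+1}$ are proportional to $1\pm\sin\angle(s_k,y_k)$. The Kantorovich inequality (see, e.g., [8]) and (1.4) give

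$$p_{k+1}\ge\cos\angle(s_k,y_k)\ge(1-\sigma)\,p_k\,\|g_k\|/\|y_k\|.$$

On $\mathcal F_{\mu,L}$ we also have $\|g_k\|^2\ge2\mu(f(x_k)-f^*)$ and

$$\|y_k\|^2\le2L\big(f(x_{k+1})-f(x_k)-g_k^Ts_k\big)\le2L\big(f(x_k)-f(x_{k+1})\big)/\delta .$$

So step $k$ removes at least the fraction $\delta(1-\sigma)^2(p_k/p_{k+1})^2/\kappa$ of the error. Since $p_0=1$, the inequality of arithmetic and geometric means gives $\sum_{k<N}(p_k/p_{k+1})^2\ge N$. The relative error after $N$ steps is therefore at most $\exp(-\delta(1-\sigma)^2N/\kappa)$. Hence, for $c\le1$, the best dimension-free complexity under Assumption 2.2 is $\Theta(\kappa\ln(1/\varepsilon))$.

In [6], a lower bound on the eigenvalues of $Q_{k+1}$ serves to guarantee convergence. Here a bound of the same kind is what forces the loss of momentum in (3.14). Within Assumption 2.2, further tuning of the scaling parameter or the line search can improve on the above complexity only by a constant factor.

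The constant $C_0$ produced by our proof is very large, so the theorem concerns the order in $\kappa$ and not the performance on typical problems. It does not cover restarts, the double update and acceleration step of Andrei's codes [1, 2], scalings that violate (1.5), randomized rules, or the use of full gradients at trial points.
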